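# Universal Consistency of the Hamiltonian Spatio-Temporal Model with a Matérn Potential and a Nugget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hamiltonian spatio-temporal model of Mazumder, Banerjee and Bhattacharya, each location carries a damped leap-frog oscillator, and all the oscillators move in one potential drawn from a Gaussian process. They do not interact, and they receive no noise after time zero. We ask what this model can learn when it is observed with a Gaussian nugget at a fixed finite set of locations.

Suppose that the potential is Matérn with smoothness $\nu>2$, and that the damping parameters and the nugget have continuous positive prior densities. We prove that the time-averaged Kullback–Leibler risk of the Bayesian predictions tends to zero for every stationary ergodic process with finite variance and finite entropy rate. On bounded data of length $T$, stationary or not, the log score falls short of that of any given finite-state hidden Markov model with spherical Gaussian errors by at most $O(T/\log T)$. If the nugget is known and correctly specified, the posterior recovers the law of the stationary ergodic noise-free process. These results hold even when every individual parameter value has a positive Kullback–Leibler rate from the truth.

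For a single location, consistency requires only that the prior of the potential have full support in $C^2$. This covers the squared exponential kernel and needs no hyperbolicity of the true dynamics.

## 1 Introduction

Dynamic models are a standard tool for spatio-temporal data in climate science and ecology (Cressie and Wikle, 2011). Most are driven by new random innovations at each time point, and spatial dependence enters through these innovations or through interaction between locations.

Mazumder, Banerjee and Bhattacharya (2022), hereafter MBB, proposed a model with neither ingredient. At each location, a position and a latent momentum follow a modified leap-frog scheme for Hamilton's equations. The potential $V$ is a Gaussian process on the real line, drawn once and shared by all locations. Their aim was a nonparametric model for non-Gaussian, non-separable dependence. They studied its covariance and smoothness, and Bhattacharya (2026) studied the numerical convergence of the scheme. Neither work determines which data-generating processes the model can learn.

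Inference for deterministic systems observed with noise is known to be delicate. Berliner (1991) and Judd (2007) described the irregular behaviour of their likelihoods, and Lalley (1999) showed that unbounded noise can make recovery of a chaotic orbit impossible. Consistency has been proved for maximum likelihood by McGoff, Mukherjee, Nobel and Pillai (2015), and for Bayesian procedures by McGoff, Mukherjee and Nobel (2022). These results concern families with strong ergodic properties, such as Gibbs measures. No such structure is available for a typical Gaussian potential.

The general theory of Schwartz (1965), extended to dependent data by Shalizi (2009), derives consistency from prior mass on parameters with a small Kullback–Leibler rate. This condition fails here. Given $V$, the locations can depend on one another only through their initial values, so no parameter value approximates spatially correlated innovations (Theorem 3.5).

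Predictors that are consistent for essentially all stationary ergodic processes do exist (Algoet, 1992; Ryabko, 2009). They are built for that purpose from estimators of increasing order. To our knowledge, this property has not been established for deterministic dynamics with a Gaussian process prior.

We establish it for the Hamiltonian model with a Matérn potential and a nugget, at finitely many locations. The main idea is that the fine structure of $V$ can serve as a table of random numbers which every location reads. With sufficient prior probability, each oscillator reads one entry, traces a pattern selected by that entry, and moves on to the next. The prior cost of an entry is paid once for all locations, and this produces spatial dependence.

The construction has several antecedents. Ornstein and Weiss (1991) discuss deterministic systems that are observationally close to Markov processes. Moore (1990) used piecewise affine maps to carry out computations. Our argument for one location uses the horseshoe of Smale (1967). The additional difficulty here is that the computation must work for a rough random function, at a prior cost that is correct to first order.

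Section 2 specifies the model and the priors. Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–D.

## 2 The Hamiltonian model and its prior distributions

### 2.1 The leap-frog equations and the observations

Fix $n$ locations with known masses $M_1,\dots,M_n>0$. With unit time step, the equations of MBB at location $i$ are

$$
\begin{aligned}
y_{t+1}&=\beta y_t+M_i^{-1}\{\alpha x_t-\tfrac12V'(y_t)\},\\
x_{t+1}&=\alpha^2x_t-\tfrac12\{\alpha V'(y_t)+V'(y_{t+1})\}.
\end{aligned}\tag{1}
$$

Eliminating the momentum (Appendix A) gives

$$
y_{t+1}=ay_t-by_{t-1}+\kappa_iV'(y_t),\qquad
a=\beta+\alpha^2,\quad b=\alpha^2\beta,\quad \kappa_i=-\frac{1+\alpha}{2M_i}.\tag{2}
$$

When $b\ne0$, this recursion also defines $y_t$ for $t<0$. Write $\mathbf y_t,\mathbf x_t\in\mathbb R^n$ for the vectors over locations. We add a nugget and observe

$$
\mathbf Z_t=\mathbf y_t+\tau\boldsymbol\varepsilon_t,\qquad t=1,\dots,T,
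$$

where the $\boldsymbol\varepsilon_t$ are independent $N_n(0,I)$ vectors. Let $\Pi$ be the prior and $\phi_\tau$ the $N(0,\tau^2I)$ density. The marginal likelihood is

$$
m_T(\mathbf z)=\int\prod_{t=1}^T\phi_\tau(\mathbf z_t-\mathbf y_t)\,d\Pi.\tag{3}
$$

**Remark 1.** Equation (3) is exact for a single draw of $V$. For computation, MBB use a product of one-step Gaussian densities that does not condition on previously revealed values of $V'$. Our results concern (3).

### 2.2 Prior distributions

The initial state, $(\alpha,\beta)$, $\tau$ and $V$ are independent under $\Pi$. We assume the following.

**A1.** Given its hyperparameters, $(\mathbf y_0,\mathbf x_0)$ is a nondegenerate Gaussian vector.

**A2.** The pair $(\alpha,\beta)$ has a continuous positive density on $(-1,1)^2$.

**A3.** The nugget $\tau>0$ is either known or has a continuous positive density on $(0,\infty)$.

We also assume one of two conditions on the potential.

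**(M)** The number $n$ is arbitrary, and $V$ is a centred Matérn process with fixed smoothness $\nu>2$. Its variance and range are fixed or have an arbitrary prior on $(0,\infty)^2$.

**(S)** We have $n=1$, and the law of $V$ has full support in $C^2(\mathbb R)$ for convergence on compact sets. In this case A2 may be replaced by fixed values with $0<|\alpha^2\beta|\le1$ and $\alpha\ne-1$.

The priors of MBB satisfy A1 and A2, and $\nu>2$ is the range of Matérn kernels that they allow. Condition (S) covers the squared exponential kernel, and also the undamped scheme $\alpha=\beta=1$.

## 3 Theoretical properties of the model

Throughout this section, A1–A3 and either (M) or (S) are in force.

### 3.1 Prior probability of prescribed paths

Divide time into $K$ blocks of length $N$, starting at $t_0\in\{1-N,\dots,0\}$. Let $D\subset\{0,\dots,N-1\}$ be a set of consecutive integers. A *codebook* is a list of words $\mathbf w^1,\dots,\mathbf w^J:D\to[-R,R]^n$, with repetitions allowed.

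**Theorem 3.1.** *Fix $R>0$. There are constants $N_0,C,c>0$ and, for each $N>N_0$ with $N\equiv2\pmod4$, a set $D$ of size $N-N_0$, with the following property. For every codebook and every $t_0$, there are disjoint events $\mathcal A_{\mathbf j}$, indexed by $\mathbf j\in\{1,\dots,J\}^K$ and not involving $\tau$, such that*

$$
\Pi(\mathcal A_{\mathbf j})\ge e^{-CK}J^{-K}.\tag{4}
$$

*On $\mathcal A_{\mathbf j}$ we have $|\mathbf y_t|\le C$ for $t_0\le t<t_0+KN$, and*

$$
|\mathbf y_{t_0+(l-1)N+t}-\mathbf w_t^{j_l}|\le C/N,\qquad t\in D,\quad 1\le l\le K.\tag{5}
$$

*Under (M), this holds whenever $K\ge C$ and $J2^N\le K^c$. Under (S), it holds for all $K$ above a threshold depending on $N$ and the codebook.*

Since there are $J^K$ disjoint events, the factor $J^{-K}$ cannot be improved. In particular, its exponent does not grow with the number of locations.

### 3.2 Prediction

By a *hidden Markov model* we mean a finite-state Markov chain $(\omega_t)$, with any initial law, together with conditionally independent observations $N_n(\boldsymbol\mu(\omega_t),\tau_q^2I)$, $\tau_q>0$. If $\tau$ is known, we require $\tau_q=\tau$. The next result makes no assumption on the data.

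**Theorem 3.2.** *Let $q_T$ be the joint density of a hidden Markov model. There is a sequence $\epsilon_T\to0$ such that, for all large $T$ and every $\mathbf z\in\mathbb R^{nT}$,*

$$
\log\frac{q_T(\mathbf z)}{m_T(\mathbf z)}\le\epsilon_T\sum_{t=1}^T(1+|\mathbf z_t|).
$$

*Under (M), one can take $\epsilon_T=C/\log T$, with $C$ depending on $q$ and the Hamiltonian model.*

For the remaining results we assume the following about the data.

**A4.** The process $(\mathbf Z_t)$ is stationary and ergodic, with $E|\mathbf Z_1|^2<\infty$. It has joint densities $p_T$ and a finite entropy rate $h=-\lim T^{-1}E\log p_T$. If $\tau$ is known, we further require $\mathbf Z_t=\mathbf Y_t^0+\tau\boldsymbol\varepsilon_t$, where $\mathbf Y^0$ is stationary, ergodic and independent of the errors.

No mixing rate, Markov property or separability is assumed.

**Theorem 3.3.** *Under A4, $T^{-1}\log\{p_T(\mathbf Z)/m_T(\mathbf Z)\}\to0$ almost surely. Moreover, the true and Bayesian predictive densities satisfy*

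$$
\frac1T\sum_{t=1}^TE\,\mathrm{KL}\big(p(\cdot\mid\mathbf Z_{1:t-1})\,\big\|\,m(\cdot\mid\mathbf Z_{1:t-1})\big)\longrightarrow0.
$$

### 3.3 Posterior consistency

**Theorem 3.4.** *Assume A4 with $\tau$ known. For every $d\ge1$, bounded continuous $F:\mathbb R^{nd}\to\mathbb R$ and $\epsilon>0$, almost surely,*

$$
\Pi\left(\left|\frac1T\sum_{t=1}^{T-d+1}F(\mathbf y_{t:t+d-1})-EF(\mathbf Y^0_{1:d})\right|>\epsilon\ \middle|\ \mathbf Z_{1:T}\right)\longrightarrow0.
$$

**Corollary 3.1.** *Assume (S), with $\alpha,\beta,\tau$ known. Let the data be $Y^0+\tau\varepsilon$, where $Y^0$ is any stationary ergodic solution of (2) with finite variance, for a potential $V_0\in C^1(\mathbb R)$. Then, almost surely,*

$$
\frac1T\sum_{t=1}^T\min\{1,|V'(y_t)-V_0'(y_t)|\}\longrightarrow0
\quad\text{in posterior probability.}
$$

Thus the force is recovered along the fitted trajectory, whether the true motion is periodic, quasi-periodic or chaotic.

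### 3.4 The role of averaging over the potential

**Theorem 3.5.** *Assume A4, and let $h_i$ be the entropy rate at location $i$. Fix $V$ and all parameters, and let $f_T$ be the density obtained by integrating only over the initial state. Then*

$$
\liminf_{T\to\infty}T^{-1}\mathrm{KL}(p_T\|f_T)\ge\sum_{i=1}^nh_i-h.
$$

**Remark 2.** For independent Gaussian vectors with correlation matrix $\Sigma\ne I$, the right side is $-\frac12\log\det\Sigma>0$. Every parameter value is then wrong by at least this amount per time step. Under (M), with a prior density on $\tau$, their Bayesian mixture nevertheless has vanishing risk.

## 4 Summary and conclusion

With a Matérn potential and a nugget, the Hamiltonian model is nonparametric in a strong sense. At a fixed finite set of locations, it learns to predict every stationary ergodic process of finite variance and finite entropy rate. It needs neither process noise nor interaction between locations.

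This flexibility also calls for caution. Since the model eventually predicts stochastic data equally well, good predictive performance is not by itself evidence of a Hamiltonian mechanism.

Three questions remain open. We have not treated several locations with the squared exponential kernel, since our table uses the roughness of Matérn paths. We do not know whether the rate $1/\log T$ is optimal. Finally, we prove recovery of $V'$ along the fitted path only, and not in the uniform norm.

## Appendix A. Derivation of equation (2)

The first equation of (1) says that $\alpha x_t-\frac12V'(y_t)=M_i(y_{t+1}-\beta y_t)$. Substituting this into the second gives

$$
x_t=\alpha M_i(y_t-\beta y_{t-1})-\tfrac12V'(y_t),\qquad t\ge1.\tag{6}
$$

For $b\ne0$, use (6) at $t=0$ to define $y_{-1}$. Inserting (6) into the first equation of (1) gives (2).

Each step of (2) multiplies area by $|b|$. The map $(y_{-1},y_0)\mapsto(x_0,y_0)$ multiplies area by $|\alpha\beta|M_i$. By A1 and Fatou's lemma, the prior density of $(\mathbf y_0,\mathbf x_0)$ is bounded away from zero on bounded sets.

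## Appendix B. Proof of Theorem 3.1 for the Matérn potential

We design a target potential $V_*$, show that all nearby potentials produce the required path, and estimate their prior probability.

### B.1 Elementary steps

At one location, write $y_t=o_t+\lambda_t\xi_t$, where the $o_t$ are offsets and the nonzero scales satisfy $\lambda_{t+1}=b\lambda_{t-1}$. Suppose that

$$
f(o_t+\lambda_t\xi)=o_{t+1}+bo_{t-1}+\lambda_{t+1}\psi_t(\xi)\tag{7}
$$

at $\xi=\xi_t$. Then the recursion $y_{t+1}=f(y_t)-by_{t-1}$ acts on $(\xi_{t-1},\xi_t)$ by $\mathsf S_{\psi_t}$, where

$$
\mathsf S_\psi(\xi,\xi')=(\xi',\psi(\xi')-\xi).
$$

One function $f$ can therefore execute different steps $\psi_t$, provided that they take place in disjoint intervals.

We have $\mathsf S_0^4=\mathrm{id}$. Three linear steps with slopes $\zeta,1/\zeta,\zeta$ give

$$
\mathsf R_\zeta(\xi,\xi')=(-\xi/\zeta,-\zeta\xi').\tag{8}
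$$

Their functions are evaluated at $\xi'$, $\zeta\xi'-\xi$ and $-\xi/\zeta$, respectively.

### B.2 The program for one block

Put $k=\nu-1>1$ and $\theta_0=1/(k+1)$. Fix $\theta\in(\theta_0,1/2)$, and define

$$
L=K^\theta,\quad \delta=K^{-k},\quad \Gamma=\frac1{L^2\delta},\quad
\gamma=K^{-1-k+\theta_0},\quad \rho=\frac1{10J}.
$$

Fix an even integer $r$ such that $\zeta=\Gamma^{1/r}\le L$.

Restrict the damping parameters to

$$
1/2\le\alpha\le3/4,\qquad |a|\le\gamma.\tag{9}
$$

For large $K$, this event has prior probability at least $\gamma/C$ and implies $1/32\le|b|\le1/2$.

Restrict the Matérn variance and range to a fixed compact set of positive prior probability. The spectral density of $V$ is then uniformly comparable to $(1+\omega^2)^{-\nu-1/2}$. Its Cameron–Martin norm $\|\cdot\|_{\mathbb H}$ is therefore uniformly equivalent to the norm of $H^{\nu+1/2}(\mathbb R)$.

Constants $C$ below do not depend on $K,N,J$, the codebook or the parameters in these sets. We write $X\lesssim Y$ for $X\le(J2^N)^CY$. By taking $c$ small, each of the finitely many factors hidden in this notation becomes smaller than any prescribed positive power of $K$. Put $B=b^{N/2}$, so that $|B|^{-1}\lesssim1$.

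We say that the pair $(-v/L,-Lu)$ *encodes* an address $v$ and a signal $u$. We use four routines.

**Read (8 steps).** Apply the functions

$$
\xi/L,\quad L\xi,\quad G(\xi),\quad -L\xi,\quad -\xi/L,
$$

followed by $\mathsf S_0^3$. With $u'=u+G(v)$, the first five new coordinates are

$$
v/L-u,\quad v,\quad u'-v/L,\quad -Lu',\quad v/L.
$$

The routine therefore changes the encoded state to $(v,u+G(v))$. We call its third step the *table step*.

**Shift by $\varphi$ ($6r+4$ steps).** Apply $\mathsf R_\zeta^r$, $\mathsf S_\psi$, $\mathsf R_\zeta^r$ and $\mathsf S_0^3$, in this order, where

$$
\psi(-\Gamma Lu)=\frac{\varphi(u)}{L\Gamma}.\tag{10}
$$

Since $\mathsf R_\zeta^r(\xi,\xi')=(\xi/\Gamma,\Gamma\xi')$, the encoded state becomes $(v+\varphi(u),u)$. We call $\mathsf S_\psi$ a *switch*.

**Display ($4d$ steps).** Apply $\mathsf S_0^{4d}$. The state is unchanged. The odd-numbered steps take place at $\pm Lu$, and the even-numbered steps at $\pm v/L$.

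**Rescale (6 steps).** Apply $\mathsf R_B$ and $\mathsf R_1$, obtaining the pair $(-v/(BL),-BLu)$. Over a block, the scales $\lambda_t$ are multiplied by $B$. In the scales used at the start of a block, the resulting pair therefore encodes $(v,b^Nu)$.

One block consists of Read, Shift by $\varphi_1$, Display, Shift by $\varphi_2$, and Rescale. On the disjoint *windows* $|u/\delta-j/J|\le2\rho$, $1\le j\le J$, define

$$
\varphi_1(u)=\frac{Lj}J+\frac{u/\delta-j/J}K,\qquad
\varphi_2(u)=-\frac{Lj}J+\frac1K.\tag{11}
$$

The first shift separates the words and corrects the address. The second brings the words together again and advances the address.

The block length is $N=12r+22+4d$. Number its steps $0,\dots,N-1$, so that the table step is $t=2$. Let $D$ consist of the third through $(4d-1)$th steps of Display. Thus $N_0=12r+25$.

Given $\mathbf j$, put $u_l=j_l/J$ and $u_0=0$. Define the table by

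$$
G(v)=\delta\{u_l-b^Nu_{l-1}-(Kv-l)\},\qquad |Kv-l|\le\rho,\quad 1\le l\le K.\tag{12}
$$

Finally, let $\ell_t(v,u)=P_tv+Q_tu$ be the value of $\xi_t$ when the block is run with $G=\varphi_1=\varphi_2=0$. Every step preserves area, so consecutive forms have determinant one. Equation (8) and the coordinates listed under Read give

$$
|P_t|\lesssim L^{-1},\quad |Q_t|\lesssim(L\delta)^{-1}\quad(t\ne2),\qquad \ell_2=v.\tag{13}
$$

At any step, define the current $(v,u)$ by $(\xi_{t-1},\xi_t)=(\ell_{t-1},\ell_t)(v,u)$. Within a block of the exact program, it changes only at the table step and the two switches.

### B.3 The target potential

At location $i$, choose $\lambda_2=1$ and $\lambda_3=\kappa_i$. Then $|\lambda_t|\le C$ and $|\lambda_t|^{-1}\lesssim1$ throughout a block.

For word $j$, put $\hat v_t=Lj/J$ between the two switches, and $\hat v_t=0$ elsewhere. For $t\ne2$, define the *working interval*

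$$
I_{i,t,j}=\{o_t+\lambda_t\ell_t(v,u):|v-\hat v_t|\le2,\ |u|\le2\delta\}.
$$

At a switch, restrict $u$ to the $j$th window. By (13), these intervals have length $\lesssim L^{-1}$. Between the switches $|P_t|\le L^{-1}$, so each interval lies within a fixed distance $C_0$ of its offset. Choose the offsets as follows.

- Take $o_2=R+10$ at every location. The table lies in $I_*=[o_2,o_2+2]$.
- For $t\in D$, let $o_t$ depend on $(i,j)$. Make the centres of the $I_{i,t,j}$ distinct points of $(nN^2J)^{-1}\mathbb Z$, each within $1/N$ of the $i$th coordinate of $\mathbf w_t^j$.
- The other offsets depend on $i$ but not on $j$. Place them at distance at least $2C_0+10$ from one another and from $[-R-1,o_2+2]$, subject to $o_3=-bo_1$. Set $o_{-1}=o_{N-1}$ and $o_N=o_0$.

The last group has only $n(N_0-1)$ members. Since $1/32\le|b|\le1/2$, it can be placed in a fixed bounded set.

We require (7), with $f=\kappa_iV_*'$, on all working intervals. At the table step, (7) reduces to

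$$
V_*'(o_2+v)=G(v).
$$

This requirement is the same at every location, whatever its mass.

We construct $V_*$ by integrating the prescribed affine functions and multiplying by smooth cutoffs. By scaling, a force of size $A$, cut off on a length scale $e\le1$, contributes at most $CAe^{-k}$ to $\|V_*\|_{\mathbb H}$. There are four kinds of contribution.

1. At a linear step whose prescription does not depend on $j$, use one cutoff of fixed width. The contribution is $\lesssim L$.
2. At the second through last steps of Display, the forces are bounded constants depending on $j$. Their intervals have gaps $\gtrsim1$. For steps in $D$ this follows from the lattice, and for the other two from $\xi_t=\pm j/J+O(L^{-1})$. The contribution is $\lesssim1$.
3. At a switch, first realize the constant $o_{t+1}+bo_{t-1}$ with a cutoff of fixed width. The remaining $J$ pieces have size $\lesssim\Gamma^{-1}$ and disjoint cutoffs of width $\gtrsim L^{-1}$. Their contribution is $\lesssim L^k/\Gamma=K^{(k+2)\theta-k}$.
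4. The table uses $K$ disjoint cutoffs of width comparable to $1/K$, with forces of size $O(\delta)$. Its $H^p$ norm is at most $C\delta K^{p-1}$ for each integer $p\ge0$. By interpolation, its contribution is at most $C\sqrt K$.

Both $\theta$ and $(k+2)\theta-k$ are below $1/2$. Hence, for small $c$,

$$
\|V_*\|_{\mathbb H}^2\le CK.\tag{14}
$$

All these choices can be made continuously in $(\alpha,\beta)$.

### B.4 Stability

Let $\mathcal S$ be the set of functions $W$ satisfying

$$
\begin{gathered}
|W'|\le\gamma\ \text{ on all working intervals},\qquad
|W''|\le K\delta/8\ \text{ on }I_*,\\
|W'(o_2+l/K)|\le\rho\delta/8,\qquad 1\le l\le K.
\end{gathered}\tag{15}
$$

**Lemma B.1.** *Assume (9) and $V-V_*\in\mathcal S$. Suppose that, at the start of block $l$,*

$$
Kv=l+e_1,\qquad u/\delta=b^Nu_{l-1}+e_2,\qquad |e_1|\le\rho,\quad |e_2|\le\rho/4.\tag{16}
$$

*Then the path visits the working intervals of word $j_l$, and (16) holds at the start of block $l+1$.*

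*Proof.* By (15), the error in reading the table is $\delta e_0$ with $|e_0|\le\rho/4$. First ignore all other errors. After Read,

$$
u/\delta=u_l+e_3,\qquad e_3=e_2-e_1+e_0,\qquad |e_3|\le3\rho/2.
$$

Thus $u$ lies in the correct window. By (11), the first shift gives $Kv=KLu_l+l+e_2+e_0$. At the end of the block,

$$
Kv=l+1+e_2+e_0,\qquad u/\delta=b^Nu_l+b^Ne_3.
$$

The two residuals are at most $\rho/2$ and $\rho/8$ in absolute value.

The remaining errors come from $(V-V_*)'$ on the working intervals and from the term $ay_t$. As long as the path is in the prescribed intervals, each adds to $\xi_{t+1}$ a quantity $e$ with $|e|\lesssim\gamma$. Since consecutive forms have determinant one, this changes $(v,u)$ by $e(-Q_t,P_t)$. By (13),

$$
K|\Delta v|\lesssim\frac{K\gamma}{L\delta}=K^{\theta_0-\theta},\qquad
\frac{|\Delta u|}{\delta}\lesssim\frac\gamma\delta=K^{\theta_0-1}.
$$

For small $c$ and large $K$, the sum of these changes over a block is below $\rho/100$. The table and the first shift each transfer an error between $Kv$ and $u/\delta$ with a factor at most two. The margins above absorb these errors, and the bound on $e_0$ has the same margin if the address moves by $\rho/100$. We extend the affine pieces (12) to $|Kv-l|\le2\rho$, which does not affect (14). Induction over the steps now keeps the path in the prescribed intervals and proves the lemma. $\square$

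### B.5 Prior probability

We use three standard facts about centred Gaussian processes.

- For a symmetric Borel set $\mathcal S$, the Cameron–Martin formula gives $P(V-V_*\in\mathcal S)\ge e^{-\|V_*\|_{\mathbb H}^2/2}P(V\in\mathcal S)$.
- The probability of an intersection of closed symmetric convex sets is at least the product of their probabilities (Royen, 2014).
- If a stationary process $W$ has spectral density at most $C(1+\omega^2)^{-\mu-1/2}$, with $\mu>0$, then $P(\sup_{[0,2]}|W|\le\epsilon)\ge\exp(-C'\epsilon^{-1/\mu})$ for $0<\epsilon\le1$. This follows from Lemma 3 of van der Vaart and van Zanten (2011), rescaling, and the inequality of Anderson (1955).

Choose a noninteger $k'<k$ so close to $k$ that

$$
-\theta+(1+k-\theta_0)/k'<1.
$$

This is possible because $\theta_0+k\theta>1$. With probability at least $1/2$, the $C^{k'}$ norm of $V'$ is at most $C$ on a fixed interval containing all working intervals.

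Cover the working intervals by a grid of mesh $\gamma^{1/k'}/C$. The number of grid points is $\lesssim1+L^{-1}\gamma^{-1/k'}$, hence at most $K^{1-c_1}$ for some $c_1>0$. At these points, require $V'$ and its first $\lfloor k'\rfloor$ derivatives to be at most $\gamma/C$ in absolute value. Each requirement has probability at least $\gamma/C'$. Together with the Hölder bound, they imply the first condition in (15), by Taylor's theorem. The correlation inequality shows that this condition has probability at least $e^{-CK}$.

Next apply the small-ball bound to $V'$ and $V''$, with $\mu=k$ and $\mu=k-1$. The events

$$
\sup_{I_*}|V'|\le\delta\qquad\text{and}\qquad\sup_{I_*}|V''|\le K\delta/8
$$

each have probability at least $e^{-CK}$.

Let $\mathcal C$ be the set defined by the first line of (15), and put $\mathbf U=(V'(o_2+l/K))_{l\le K}$. Another use of the correlation inequality gives

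$$
P(V\in\mathcal C,\ \mathbf U\in[-\delta,\delta]^K)\ge e^{-CK}.
$$

The measure $P(V\in\mathcal C,\mathbf U\in\cdot)$ has an even log-concave density (Prékopa, 1973). Such a density is nonincreasing along rays from the origin. Shrinking the cube by the factor $\rho/8$ therefore multiplies its measure by at least $(\rho/8)^K$. With (14), we obtain

$$
P(V-V_*\in\mathcal S)\ge e^{-CK}J^{-K}.\tag{17}
$$

Let $\mathcal A_{\mathbf j}$ be the event that the parameter restrictions hold, $V-V_*\in\mathcal S$, and every location satisfies (16) with $l=1$ at time $t_0$. Lemma B.1 gives boundedness of the path and (5).

The states allowed by (16) have area at least $K^{-C}$ at each location. By Appendix A, so do the corresponding pairs $(y_0,x_0)$. These pairs are bounded, by (6) and the identity $\kappa_iV'(y_0)=y_1-ay_0+by_{-1}$. The restrictions on the parameters and initial states thus cost only a factor $K^{-C}$, and (4) follows from (17).

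Finally, suppose that $\mathbf j$ and $\mathbf j'$ first differ at position $l$. Their prescribed values of $V'(o_2+l/K)$ differ by at least $\delta/J$, while (15) allows an error of only $\delta/(80J)$. Hence the events are disjoint. $\square$

## Appendix C. Proof of Theorem 3.1 for one location

Here the words are selected by the initial state. Fix admissible $(\alpha,\beta)$, write $N=4d+6$, and take $D=\{1,\dots,N-2\}$, so that $N_0=2$. For small $\eta>0$, define disjoint intervals

$$
I_j=c_j+\left[-\frac\eta{2J},\frac\eta{2J}\right]\subset(-\eta,\eta),\qquad
c_j=\eta\left(-1+\frac{2j-1}J\right).
$$

For word $j$, choose $\lambda_{-1}=\lambda_0=1$ and

$$
o_{-1}=R+3,\quad o_0=R+5+c_j,\quad o_{N-1}=R+3+c_j,\quad o_N=R+5.
$$

Choose the other offsets within $1/N$ of the letters $w_t^j$, distinct for distinct $(t,j)$. Use the program $\mathsf S_0^{4d}$, $\mathsf R_{4J/B}$, $\mathsf R_1$, where $B=b^{N/2}$.

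For small $\eta$, all steps take place in disjoint intervals. Hence some smooth $V_*$ satisfies (7), with $f(y)=ay+\kappa_1V_*'(y)$, on neighbourhoods of these intervals. In the coordinates $(v,u)=(y_{-1}-R-3,\ y_0-R-5)$, the $N$-step map on $[-\eta,\eta]\times I_j$ is

$$
(v,u)\longmapsto\left(c_j+\frac{b^N}{4J}v,\ 4J(u-c_j)\right).
$$

If $(V,\alpha,\beta)$ is close enough to the chosen values, with $V$ in the local $C^2$ topology, the $N$-step map is $C^1$-close to this affine map on each strip. By (S), such a neighbourhood has positive prior probability.

Call a curve *admissible* if it is the graph of a $C^1$ function $v=v(u)$ from $[-\eta,\eta]$ to itself with slope at most one in absolute value. The affine map sends $I_j$ onto $[-2\eta,2\eta]$ in the second coordinate. Consequently, for the perturbed map, the image of the part of an admissible curve over $I_j$ contains an admissible curve, and the $u$ coordinate is stretched by at most $5J$.

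By induction, on each line $v=\text{constant}$, the states visiting strips $j_1,\dots,j_K$ in order have length at least $2\eta(5J)^{-K}$. These sets are disjoint for distinct $\mathbf j$. For small $\eta$ and a small neighbourhood, their paths are bounded by $R+6$ and satisfy (5). Appendix A then gives events of prior probability at least $c_*(5J)^{-K}$, with $c_*>0$ independent of $K$. For large $K$, this exceeds $e^{-2K}J^{-K}$. $\square$

## Appendix D. Proofs of the statistical results

### Proof of Theorem 3.2

Let the chain have $S$ states, and choose $R$ to bound their means. For a state string $g$ indexed by $D$, let $\pi(g)$ be the product of its transition probabilities. Thus $\sum_g\pi(g)=S$.

Put the word $(\boldsymbol\mu(g_t))_{t\in D}$ into the codebook $J_g=1+\lfloor S^N\pi(g)\rfloor$ times. Then

$$
J\le2S^{N+1},\qquad J_g/J\ge\pi(g)/(2S).
$$

Take $K=\lceil T/N\rceil+1$ and write $\Lambda=\sum_{t\le T}(1+|\mathbf z_t|)$. Each time point lies outside the translates of $D$ for exactly $N_0$ of the $N$ choices of $t_0$. Choose $t_0$ so that these time points contribute at most $N_0\Lambda/N$ to $\Lambda$.

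Extend the chain beyond $T$, and put $\omega_t=\omega_1$ for $t\le0$. The probability that it shows strings $g_1,\dots,g_K$ on the translates of $D$ is at most

$$
\prod_{l=2}^K\pi(g_l)\le J(2S)^K\prod_{l=1}^K\frac{J_{g_l}}J.\tag{18}
$$

By Theorem 3.1, the union of the corresponding events $\mathcal A_{\mathbf j}$ has prior probability at least $e^{-CK}\prod_l(J_{g_l}/J)$.

For bounded $\mathbf y$ and $\boldsymbol\mu$,

$$
|\log\phi_{\tau_q}(\mathbf z-\mathbf y)-\log\phi_{\tau_q}(\mathbf z-\boldsymbol\mu)|
\le C|\mathbf y-\boldsymbol\mu|(1+|\mathbf z|).
$$

By (5) and the choice of $t_0$, the log likelihood of any such chain path differs from that of any corresponding model path by at most $C\Lambda/N$.

If $\tau$ is unknown, restrict it to $[\tau_q,\tau_q+1/T]$. This interval has prior probability at least $1/(CT)$, and on it the likelihood is at least $e^{-n/\tau_q}$ times its value at $\tau_q$. Summing over the strings and using (18), we get

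$$
\log\frac{q_T(\mathbf z)}{m_T(\mathbf z)}\le C\left(K+\log J+\log T+\frac\Lambda N\right).\tag{19}
$$

Under (M), take $N$ comparable to a sufficiently small multiple of $\log T$. Then $J2^N\le K^c$, and the right side of (19) is at most $C\Lambda/\log T$, since $\Lambda\ge T$. Under (S), the right side is at most $C\Lambda/N$ for each fixed $N$ and all large $T$. Let $N$ tend to infinity slowly. $\square$

### Proof of Theorem 3.3

We first show that, for each $d$ and $\epsilon>0$, there is a finite Gaussian mixture $f$ on $\mathbb R^{nd}$, with a common admissible covariance $\tau_q^2I$, such that

$$
E\log(p_d/f)\le\epsilon.\tag{20}
$$

For any probability measure $\mu$, take finitely supported measures $\mu_j$ converging weakly to $\mu$. Then $\mu_j*\phi_{\tau_q}\to\mu*\phi_{\tau_q}$ pointwise. By tightness, the absolute logarithms of these densities are bounded by $C(1+|\mathbf z|^2)$. Their expected logarithms therefore converge. This proves (20) for known $\tau$, taking $\mu$ to be the law of $\mathbf Y^0_{1:d}$.

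For unknown $\tau$, let $\mu$ have density $(1-\epsilon')p_d+\epsilon'\phi_1$. As $\tau_q\to0$, the convolution $\mu*\phi_{\tau_q}$ converges almost everywhere to this density, and it stays above a fixed positive multiple of $e^{-|\mathbf z|^2/2}$. Fatou's lemma, with $\epsilon'$ small, followed by the preceding approximation gives (20).

Choose $d$ with $-E\log p_d\le d(h+\epsilon)$. Independent blocks with density $f$ form a hidden Markov model $q$, whose state records the mixture component and the position in the block. By the ergodic theorem, $-T^{-1}\log q_T$ converges almost surely and in $L^1$ to a variable $H_\epsilon$ with $EH_\epsilon\le h+2\epsilon$. The incomplete last block is negligible because the variance is finite.

The Shannon–McMillan–Breiman theorem for densities (Barron, 1985) gives $-T^{-1}\log p_T\to h$ almost surely under A4. Since $E(m_T/p_T)\le1$, Markov's inequality and the Borel–Cantelli lemma give the first inequality below, and Theorem 3.2 gives the last:

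$$
0\le\liminf\frac1T\log\frac{p_T}{m_T}\le\limsup\frac1T\log\frac{p_T}{m_T}\le H_\epsilon-h.
$$

The upper limit is thus nonnegative with expectation at most $2\epsilon$, for every $\epsilon>0$. It vanishes almost surely.

Taking expectations in Theorem 3.2 likewise gives $\limsup T^{-1}\mathrm{KL}(p_T\|m_T)\le2\epsilon$. The chain rule for the Kullback–Leibler divergence yields the second assertion. $\square$

### Proof of Theorem 3.4 and Corollary 3.1

We use the testing argument of Schwartz (1965), with Theorem 3.3 in place of her support condition. Fix $\mathbf u\in\mathbb R^{nd}$. Let $\Phi_T(\mathbf y)$ be the empirical characteristic function, at $\mathbf u$, of the blocks $\mathbf y_{t:t+d-1}$. Let $\Phi^0$ be the characteristic function of $\mathbf Y^0_{1:d}$ at $\mathbf u$, and put

$$
\widehat\Phi_T=e^{\tau^2|\mathbf u|^2/2}\Phi_T(\mathbf Z).
$$

For data generated around a fixed path $\mathbf y$, the mean of $\widehat\Phi_T$ is $\Phi_T(\mathbf y)$. Each error vector affects at most $d$ summands. The bounded differences inequality gives, uniformly in $\mathbf y$ and for large $T$,

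$$
P_{\mathbf y}(|\widehat\Phi_T-\Phi_T(\mathbf y)|>\epsilon)\le4e^{-c_2T},\qquad c_2>0.
$$

Define $\mathcal E_T=\{|\widehat\Phi_T-\Phi^0|\le\epsilon\}$ and $\mathcal B_T=\{|\Phi_T(\mathbf y)-\Phi^0|>2\epsilon\}$. By Fubini's theorem,

$$
E\left[1_{\mathcal E_T}\,\Pi(\mathcal B_T\mid\mathbf Z_{1:T})\,\frac{m_T}{p_T}\right]
\le\int_{\mathcal B_T}P_{\mathbf y}(\mathcal E_T)\,d\Pi\le4e^{-c_2T}.
$$

By ergodicity, $\mathcal E_T$ eventually holds almost surely. The Borel–Cantelli lemma and Theorem 3.3 therefore give $\Pi(\mathcal B_T\mid\mathbf Z_{1:T})\to0$ almost surely.

By Fubini's theorem and dominated convergence, the posterior mean of

$$
\int|\Phi_T(\mathbf y)-\Phi^0|^2\phi_1(\mathbf u)\,d\mathbf u
$$

tends to zero almost surely. The square root of this integral is a metric for weak convergence, which proves the theorem.

For the corollary, take $d=3$ and

$$
F(y_-,y,y_+)=\min\{1,\ |\kappa_1^{-1}(y_+-ay+by_-)-V_0'(y)|\}.
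$$

This function vanishes along $Y^0$. Along a model path it equals $\min\{1,|V'(y)-V_0'(y)|\}$. $\square$

### Proof of Theorem 3.5

A nondegenerate Gaussian density is at most a constant times a product of univariate Gaussian densities with sufficiently large variance. Since the locations do not interact, $f_T\le C\prod_if_{T,i}$, where $f_{T,i}$ is a probability density for the series at location $i$ and $C$ does not depend on $T$.

Let $p_{T,i}$ be the true density of that series. Nonnegativity of the Kullback–Leibler divergence gives

$$
\mathrm{KL}(p_T\|f_T)\ge E\log p_T-\sum_iE\log p_{T,i}-\log C.
$$

Divide by $T$ and let $T\to\infty$. $\square$
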